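\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A short proof of solvability for a class of monotone\\
conditional mean field FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Hua
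and Luo on the unique solvability, over any finite horizon, of the conditional
mean field forward-backward stochastic differential equations (FBSDEs) that
arise in linear-quadratic extended mean field games with common noises. As in
their work, the forward component is scalar, the backward component is
multidimensional, and the coefficients are affine in the unknowns, Lipschitz in
their conditional means, and subject to sign conditions. The proof rests on one
Picard iteration of nondecreasing Lipschitz feedback maps, run on the whole time
interval. It needs no Riccati equation, no comparison theorem for backward
equations and no patching of local solutions. Existence and uniqueness of the
equilibrium follow for games whose data satisfy the corresponding conditions.
\end{abstract}

\textbf{Key words}: conditional mean field FBSDE, extended mean field game,
common noise, Picard iteration.

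\textbf{MSC-classification}: 60H10, 60H30, 49N80.

\section{Introduction}

The theory of mean field games (MFGs) goes back to Lasry and Lions \cite{LL} and
to Huang, Caines and Malham\'e \cite{HCM}. Its probabilistic side, developed in
\cite{CD}, describes equilibria by FBSDEs. A game is called extended when the
players interact through their controls as well as their states. If they also
share a common noise $W^0$, the population averages become conditional
expectations given $W^0$, which we denote by a bar. For a linear-quadratic game
of this kind, Hua and Luo \cite{HL} were led to the system
\begin{equation}\label{main}
\left\{\begin{aligned}
dX_t&=\big[b_1(t)X_t+b_2(t)\cdot Y_t+b_0(t,\bar X_t,\bar Y_t)\big]dt+\sigma(t)dW_t\\
&\quad+\big[\sigma_1(t)X_t+Y_t^{\mathsf T}\sigma_2(t)
   +\sigma_0(t,\bar X_t,\bar Y_t)\big]dW^0_t,\\
dY_t&=-\big[f_1(t)X_t+f_2(t)Y_t+f_0(t,\bar X_t,\bar Y_t)\big]dt+Z_tdW_t+Z^0_tdW^0_t,\\
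X_0&=\xi,\qquad Y_T=h_1X_T+h_2(\bar X_T),
\end{aligned}\right.
\end{equation}
where $X$ takes values in $\R$ and $Y$ in $\R^n$. Their main result
\cite[Theorem 3.1]{HL} says that \eqref{main} has exactly one solution, for every
$T$, under Lipschitz and monotonicity conditions. The noises may be degenerate
and the nonlinear terms may be random and unbounded. The purpose of this paper is
to prove that theorem in full by a simpler argument.

Several techniques are available for games with common noises: continuation
\cite{ARY}, lattice methods for submodular data \cite{Di}, and the smoothing
effect of a non-degenerate common noise \cite{LMWZ}. The proof in \cite{HL},
which is the only earlier proof of this theorem known to us, belongs to the
method of decoupling fields \cite{De,MWZZ}. With the conditional means frozen,
the system is solved through a vector Riccati equation, whose global solvability
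is taken from \cite{HL2}, and two auxiliary equations. The conditional means
then have to solve a nonlinear coupled FBSDE. This is the difficult point, and
for it \cite{HL} appeals to \cite{HL1}. The method of
\cite[Theorems 3.4, 3.6 and 4.1]{HL1} is to solve the equation on a short
interval, build a random decoupling field, show that the difference quotient
$\nabla X$ does not vanish, derive a characteristic backward equation for
$\nabla Y/\nabla X$, bound its solution on both sides by a multidimensional
comparison theorem, and patch the local solutions together.

We replace this chain by two elementary lemmas. Insert a feedback
$Y_t=U_t(X_t)$ into the coefficients, solve the forward equation, and read off a
new feedback $\Gamma U$ as a conditional expectation. If $U$ is nondecreasing
and Lipschitz, two ordered states stay ordered, and the feedback term in the
drift pulls them together. Their distance is therefore controlled in $L^1$,
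where the diffusion plays no role, by a constant that does not involve $U$. So
$\Gamma$ preserves an explicit Lipschitz bound on the whole of $[0,T]$
(Lemma \ref{lem:order}). A Gronwall estimate (Lemma \ref{lem:error}) then gives
both the convergence of the iteration and the uniqueness of the solution. The
same result covers the frozen system, so the Riccati equation is not needed
either.

Let us say which ideas are borrowed. Freezing and projecting the conditional
means is the strategy of \cite{HL}. The sign conditions, and the fact that they
confine the slope of the decoupling field between zero and the solution of a
linear ODE, are due to \cite{HL1}. Iterating on feedback maps is the Markovian
iteration of Bender and Zhang \cite{BZ}, who also proceed through a Lipschitz
bound, a growth bound and a convergence estimate. They work with a time
discretization and deterministic coefficients, and assume a short horizon, weak
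coupling or strong dissipativity. A similar fixed point defines the Lipschitz
solutions of Bertucci, Lasry and Lions \cite{BLL}, which are constructed locally
in time. Coefficients acting on square integrable random variables appear in
\cite{ARY}. What we add is the observation that, under the sign conditions, the
$L^1$ estimate bounds every iterate before any coupled equation has been solved.
We do not treat the generators depending on $Z$ that \cite{HL1} allows, as they
do not occur in \eqref{main}. Nor do we revisit the separate results of
\cite{HL} on master equations, which concern smooth deterministic data.

Section \ref{sec:game} presents the game and derives its solution from the main
theorem. Section \ref{sec:fbsde}, which can be read independently, states and
proves that theorem.

\medskip
\textbf{Notations and Conventions.}
Fix $T>0$ and a complete probability space carrying $d$-dimensional Brownian
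motions $W,W^0$ and a $\sigma$-field $\cF_0$, the three being independent. Let
$\F=(\cF_t)$ be the augmented filtration generated by all three, and
$\F^0=(\cF^0_t)$ the one generated by $W^0$. For a filtration $\G$, we write
$L^2_\G$ for the progressive processes $H$ with $\E\int_0^T|H_t|^2dt<\infty$,
and $S^2_\G$ for the continuous adapted ones with $\E\sup_t|H_t|^2<\infty$. The
same spaces over $[t,T]$ are $L^2_\G[t,T]$ and $S^2_\G[t,T]$. For $H\in L^2_\F$,
$\bar H$ is an $\F^0$-progressive version of $\E[H_t|\cF^0_t]$. We put
$\|\eta\|=(\E|\eta|^2)^{1/2}$ and $\one=(1,\dots,1)\in\R^n$. Order and
monotonicity for vectors are componentwise.

Besides basic It\^o calculus, we use the martingale representation theorem: a
square integrable martingale of $\F$ (resp.\ $\F^0$) is its initial value plus
the stochastic integral against $(W,W^0)$ (resp.\ $W^0$) of a unique process in
$L^2_\F$ (resp.\ $L^2_{\F^0}$).

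\section{The extended mean field game}\label{sec:game}

In this section, we recall the game of \cite{HL} and solve it by means of
Theorem \ref{thm:main}. The names of its data are used in this section only.

\subsection{Formulation of the game}

Let $\xi\in L^2(\cF_0)$ and $\sigma,\sigma_0\in\R^d$. Given real processes
$\mu\in L^2_{\F^0}$ and $\nu\in S^2_{\F^0}$, a real control $\alpha\in L^2_\F$
has the state and cost
\begin{align*}
dx_t&=\big[A_tx_t+B_t\alpha_t+f(t,\nu_t)+b(t,\mu_t)\big]dt
 +\sigma dW_t+\sigma_0dW^0_t,\qquad x_0=\xi,\\
\mathcal J(\alpha)&=\frac12\E\int_0^T\Big[Q_t\big(x_t+l(t,\nu_t)\big)^2
 +R_t\big(\alpha_t+h(t,\mu_t)\big)^2+2F_tx_t\big(\alpha_t+q(t,\mu_t)\big)\Big]dt\\
&\quad+\frac12\E\Big[G\big(x_T+g(\nu_T)\big)^2\Big].
\end{align*}

\begin{problem}\label{prob}
Find $(\alpha,\mu,\nu)$ such that $\alpha$ minimizes $\mathcal J$ for the given
$(\mu,\nu)$, and $\mu=\bar\alpha$, $\nu=\bar x$.
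\end{problem}

\subsection{Solution of the game}

We work under the following hypotheses on the deterministic data. A prime denotes
the derivative in the space variable.
\begin{itemize}
\item[(B1)] $A,B,Q,F,R,R^{-1}$ are bounded and measurable, $G>0$, $R>0$ and
$Q-F^2R^{-1}\ge0$.
\item[(B2)] $f,b,l,h,q,g$ are measurable and uniformly Lipschitz in space, and
the values of $f,b,l,h,q$ at $0$ are square integrable in time.
\item[(B3)] $h$ is $C^1$ in space and $|1+h'|\ge\varepsilon_0$ for a constant
$\varepsilon_0>0$.
\item[(B4)] $b,l,q,g$ are $C^1$ in space, and the three functions
\[
G(1+g'),\qquad Q(1+l')-\frac{F^2}{R}+\frac{F^2(h'-q')}{R(1+h')},\qquad
\frac{B(B+b')}{R(1+h')}
\]
of $(t,\mu,\nu)$ are either all nonnegative everywhere or all nonpositive
everywhere.
\end{itemize}
These are the hypotheses of \cite[Theorem 2.2]{HL}, with two changes. Second
derivatives are not required. On the other hand, we have added the bound on
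$R^{-1}$ and the regularity of $q$, which are not listed there and which we use
to check (A1) and (A3) below.

By (B3), the map $\mu\mapsto\mu+h(t,\mu)$ has an inverse $\rho(t,\cdot)$ on $\R$.
It is $\varepsilon_0^{-1}$-Lipschitz, and
$|\rho(t,0)|\le\varepsilon_0^{-1}|h(t,0)|$. With $\tilde A=A-BFR^{-1}$, the
Hamiltonian system of the game reads
\begin{equation}\label{ham}
\left\{\begin{aligned}
dx_t&=\big[\tilde A_tx_t-B_t^2R_t^{-1}y_t+f(t,\bar x_t)+b(t,\mu_t)
 -B_th(t,\mu_t)\big]dt+\sigma dW_t+\sigma_0dW^0_t,\\
dy_t&=-\big[\tilde A_ty_t+(Q_t-F_t^2R_t^{-1})x_t+Q_tl(t,\bar x_t)
 +F_t(q-h)(t,\mu_t)\big]dt+z_tdW_t+z^0_tdW^0_t,\\
x_0&=\xi,\quad y_T=G\big(x_T+g(\bar x_T)\big),\quad
\mu_t:=\rho\big(t,-R_t^{-1}(B_t\bar y_t+F_t\bar x_t)\big).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{thm:game}
Assume (B1)--(B4). Then \eqref{ham} has exactly one solution with
$x,y\in S^2_\F$ and $z,z^0\in L^2_\F$. The solutions for two initial conditions
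satisfy $|\bar y_t-\bar y'_t|\le C|\bar x_t-\bar x'_t|$, with $C$ independent of
$t$ and of these conditions. Problem \ref{prob} has a unique solution, and its
control is
\begin{equation}\label{opt}
\alpha_t=-R_t^{-1}(B_ty_t+F_tx_t)-h(t,\mu_t).
\end{equation}
\end{theorem}

\begin{proof}
System \eqref{ham} has the form \eqref{main} with $n=1$. Assumption (A1) follows
from (B1)--(B3), and (A2) from (B1). Since $\rho'=1/(1+h')$, the three functions
in (B4) are $\partial_x\hat h$, $\partial_x\hat f$ and $-\partial_y\hat b$ in the
notation \eqref{hat}, so (A3) holds. Theorem \ref{thm:main} gives the first two
assertions.

Now fix $(\mu,\nu)$ and a control $\alpha$ with state $x$, and omit arguments.
Let $y$ solve the linear equation
$dy=-[Ay+Q(x+l)+F(\alpha+q)]dt+zdW+z^0dW^0$, $y_T=G(x_T+g)$. For
$\beta\in L^2_\F$, let $d\chi=(A\chi+B\beta)dt$, $\chi_0=0$. Expanding the cost
and applying It\^o's formula to $y\chi$, we get
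\[
\mathcal J(\alpha+\beta)-\mathcal J(\alpha)
=\E\int_0^T\!\beta\big[R(\alpha+h)+Fx+By\big]dt
+\frac12\E\Big[\int_0^T\!(Q\chi^2+2F\chi\beta+R\beta^2)dt+G\chi_T^2\Big].
\]
The last term is quadratic in $\beta$, and nonnegative by (B1). Hence $\alpha$ is
optimal if and only if \eqref{opt} holds. In that case $\mu=\bar\alpha$ is
equivalent to the formula for $\mu$ in \eqref{ham}. Substituting \eqref{opt} and
$\nu=\bar x$ in the equations of $x$ and $y$, we see that the solutions of
Problem \ref{prob} correspond exactly to those of \eqref{ham}.
\end{proof}

\section{Solvability of the conditional mean field FBSDEs}\label{sec:fbsde}

\subsection{Assumptions and main result}

Consider maps $b(t,x,y)\in\R$ and $f(t,x,y),h(x)\in\R^n$, possibly random, where
$(x,y)\in\R\times\R^n$. We call the triple $(b,f,h)$ \emph{monotone} if $f^i$ is
nondecreasing in $y^j$ for all $j\ne i$, and either
\begin{itemize}
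\item[(i)] $f$ and $h$ are nondecreasing in $x$, and $b$ is nonincreasing in
$y$, for all $(\omega,t)$; or
\item[(ii)] $f$ and $h$ are nonincreasing in $x$, and $b$ is nondecreasing in
$y$, for all $(\omega,t)$.
\end{itemize}
With the coefficients of \eqref{main} we associate
\begin{equation}\label{hat}
\begin{aligned}
\hat b(t,x,y)&=b_1x+b_2\cdot y+b_0(t,x,y),&
\hat\sigma(t,x,y)&=\sigma_1x+y^{\mathsf T}\sigma_2+\sigma_0(t,x,y),\\
\hat f(t,x,y)&=f_1x+f_2y+f_0(t,x,y),&
\hat h(x)&=h_1x+h_2(x).
\end{aligned}
\end{equation}
Our assumptions involve a constant $K>0$.
\begin{itemize}
\item[\textbf{(A1)}] The processes $b_1\in\R$, $b_2,f_1\in\R^n$,
$f_2\in\R^{n\times n}$, $\sigma_1\in\R^d$, $\sigma_2\in\R^{n\times d}$ are
$\F^0$-progressive, $h_1\in\R^n$ is $\cF^0_T$-measurable, and all are bounded by
$K$. The maps $b_0,f_0,\sigma_0$, with values in $\R,\R^n,\R^d$, are
$\F^0$-progressive, and $h_2$, with values in $\R^n$, is $\cF^0_T$-measurable.
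These four maps are $K$-Lipschitz in the space variables. At the origin,
$b_0,f_0,\sigma_0$ belong to $L^2_{\F^0}$ and $h_2$ is square integrable.
Finally, $\sigma\in L^2_\F$ is $\R^d$-valued.
\item[\textbf{(A2)}] The triple $(b_1x+b_2\cdot y,\ f_1x+f_2y,\ h_1x)$ is
monotone.
\item[\textbf{(A3)}] The triple $(\hat b,\hat f,\hat h)$ is monotone.
\end{itemize}
The alternative, (i) or (ii), need not be the same in (A2) and (A3).

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For every $\xi\in L^2(\cF_0)$, system \eqref{main} has
exactly one solution with $X,Y\in S^2_\F$ and $Z,Z^0\in L^2_\F$. There is a
constant $C=C(n,K,T)$ such that the solutions for any two initial conditions
satisfy
\begin{equation}\label{lip}
|\bar Y_t-\bar Y'_t|\le C|\bar X_t-\bar X'_t|,\qquad t\in[0,T].
\end{equation}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.1]{HL} and the accompanying estimate
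\cite[Lemma 3.4]{HL}. There, the linear coefficients are deterministic, $\sigma$
is adapted to $W$, and monotonicity is expressed by the signs of coefficients
and difference quotients. We have corrected evident misprints in the dimensions
and in the last argument of $b_0$ and $f_0$.

The alternative in each of (A2) and (A3) must be read as independent of $t$, as
above. Indeed, take $n=1$, $T=2$, $\xi=1$, $b_2=1_{[0,1]}$, $f_1=1_{(1,2]}$ and
all other coefficients zero. At each time (i) or (ii) holds, yet a solution would
satisfy $\E X_1=1+\E X_1$.
\end{remark}

We first solve FBSDEs without mean field terms, and then return to
\eqref{main} in Subsection \ref{sec:proof}.

\subsection{A global iteration for monotone FBSDEs}

In this subsection, $(\G,\bW)$ is either $(\F,(W,W^0))$ or $(\F^0,W^0)$. We write
$\G=(\cG_t)$ and $\E_t=\E[\,\cdot\,|\cG_t]$, and we give $\R^n$ the maximum norm.
Consider
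\begin{equation}\label{fb}
\left\{\begin{aligned}
dX_t&=b(t,X_t,Y_t)dt+a(t,X_t,Y_t)d\bW_t,& X_0&=\xi,\\
dY_t&=-f(t,X_t,Y_t)dt+Z_td\bW_t,& Y_T&=h(X_T),
\end{aligned}\right.
\end{equation}
with $X$ real and $Y$ in $\R^n$. By martingale representation, the second line
amounts to
\[
Y_t=\E_t\Big[h(X_T)+\int_t^Tf(s,X_s,Y_s)ds\Big],
\]
and $(X,Y)$ determines $Z\in L^2_\G$. We therefore speak of solutions $(X,Y)$.
The next statement is, in substance, the case of \cite[Theorem 4.1]{HL1} on
which \cite{HL} relies. We prove it from scratch.

\begin{proposition}\label{prop}
Let $b,a,f$ be $\G$-progressive and $h$ be $\cG_T$-measurable. Suppose that all
four are $\kappa$-Lipschitz for the norm $|x|+|y|$ and square integrable at the
origin, and that $(b,f,h)$ is monotone. Then, for every $\xi\in L^2(\cG_0)$,
\eqref{fb} has exactly one solution $(X,Y)\in S^2_\G$. The solutions for any two
initial conditions satisfy $|Y_t-Y'_t|\le C|X_t-X'_t|$ with $C=C(\kappa,T)$.
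\end{proposition}

We begin with a change of unknown. Replace $Y_t$ by $\lambda_tY_t$, where
$\lambda_t=e^{-\kappa t}$ in case (i) and $\lambda_t=-e^{-\kappa t}$ in case
(ii). The new drift, generator and terminal function are $b(t,x,y/\lambda_t)$,
$\kappa y+\lambda_tf(t,x,y/\lambda_t)$ and $\lambda_Th(x)$. After enlarging
$\kappa$, we may thus assume that
\begin{equation}\label{sign}
f\text{ and }h\text{ are nondecreasing in all space variables, and }
b\text{ is nonincreasing in }y.
\end{equation}

Put $c=\kappa e^{\kappa T}$ and $L_t=(1+c)e^{c(T-t)}-1$, so that
\begin{equation}\label{L}
L_t=c+c\int_t^T(1+L_s)ds.
\end{equation}
A \emph{feedback} is a family of maps $U_t:L^2(\cG_t;\R)\to L^2(\cG_t;\R^n)$,
$t\in[0,T]$, such that
\begin{itemize}
\item[(F1)] $0\le U_t(\eta)-U_t(\eta')\le L_t(\eta-\eta')\one$ a.s.\ whenever
$\eta\ge\eta'$ a.s.;
\item[(F2)] $s\mapsto U_s(\zeta_s)$ is continuous in $L^2$ on $[t,T]$, for every
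$t$ and every $\zeta\in S^2_\G[t,T]$.
\end{itemize}
Comparing arbitrary $\eta,\eta'$ with $\eta\wedge\eta'$ in (F1) gives
\begin{equation}\label{Ulip}
|U_t(\eta)-U_t(\eta')|\le L_0|\eta-\eta'|\quad\text{a.s.}
\end{equation}
Condition (F2) ensures that $\|U_s(0)\|$ is bounded and that $U_s(\zeta_s)$ has
a progressive version, denoted by $U(\zeta)$. By Fubini's theorem, (F1) and
\eqref{Ulip} hold $d\mathbb P\otimes ds$-a.e.\ for such versions.

Given $t$, $\eta\in L^2(\cG_t)$ and an $\R^n$-valued \emph{input}
$y\in L^2_\G[t,T]$, define its \emph{state} $x$ and its \emph{output}
$J_t(\eta,y)$ by
\begin{equation}\label{J}
\begin{gathered}
dx_s=b(s,x_s,y_s)ds+a(s,x_s,y_s)d\bW_s,\qquad x_t=\eta,\\
J_t(\eta,y)=\E_t\Big[h(x_T)+\int_t^Tf(s,x_s,y_s)ds\Big].
\end{gathered}
\end{equation}
Let $U$ be a feedback. By \eqref{Ulip}, the forward equation with $y=U(x)$ has
Lipschitz coefficients, so the usual Picard argument for SDEs gives it a unique
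solution $X\in S^2_\G[t,T]$. We call $X$ the \emph{$U$-trajectory from
$(t,\eta)$}, and set
\[
(\Gamma U)_t(\eta)=J_t\big(\eta,U(X)\big).
\]
The sign conditions \eqref{sign} are used only in the following lemma.

\begin{lemma}\label{lem:order}
If $U$ is a feedback, so is $\Gamma U$.
\end{lemma}

\begin{proof}
Let $\eta\ge\eta'$, let $X,X'$ be the $U$-trajectories from $(t,\eta)$ and
$(t,\eta')$, and put $D=X-X'$. By \eqref{Ulip}, the drift and diffusion
coefficients of $D$ are bounded by $\kappa(1+L_0)|D|$. Hence
$dD_s=D_s(p_sds+q_sd\bW_s)$ with $p,q$ bounded and progressive, taken to be zero
where $D=0$. It follows that
\[
D_s=(\eta-\eta')\exp\Big(\int_t^sp_rdr\Big)
\exp\Big(\int_t^sq_rd\bW_r-\frac12\int_t^s|q_r|^2dr\Big)\ge0.
\]
Now (F1) gives $0\le U_s(X_s)-U_s(X'_s)\le L_sD_s\one$. Since $b$ is
nonincreasing in $y$, we get $p\le\kappa$. The last exponential is a martingale,
so
\begin{equation}\label{L1}
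\E_t[D_s]\le e^{\kappa T}(\eta-\eta').
\end{equation}
As $f$ and $h$ are nondecreasing and $\kappa$-Lipschitz, \eqref{L1} and
\eqref{L} yield
\[
0\le(\Gamma U)_t(\eta)-(\Gamma U)_t(\eta')
\le\kappa\,\E_t\Big[D_T+\int_t^T(1+L_s)D_sds\Big]\one\le L_t(\eta-\eta')\one .
\]
This is (F1).

For (F2), let $X^r$ be the $U$-trajectory from $(r,\zeta_r)$, and write
$(\Gamma U)_r(\zeta_r)=\E_r[\Xi_r]$, where $\Xi_r$ is the expression in brackets
in \eqref{J}. By Gronwall's inequality, $\|X^r_s\|$ is bounded over $r\le s$.
The forward equation and the continuity of $\zeta$ then give
$\|X^r_s-\zeta_s\|\to0$ as $s-r\downarrow0$. On $[s,T]$, $X^r$ and $X^s$ solve
the same Lipschitz equation, whence
\[
\|\Xi_r-\Xi_s\|\le C\|X^r_s-\zeta_s\|
+\int_r^s\big\|f\big(u,X^r_u,U_u(X^r_u)\big)\big\|du\longrightarrow0 .
\]
Square integrable $\G$-martingales are continuous in $L^2$, so
$r\mapsto\E_r[\Xi_r]$ is continuous as well.
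\end{proof}

\begin{lemma}\label{lem:error}
There is $C_0=C_0(\kappa,T)$ such that, for every feedback $U$, every $(t,\eta)$
and every input $y$ with state $x$,
\[
\|J_t(\eta,y)-(\Gamma U)_t(\eta)\|^2\le C_0\int_t^T\|y_s-U_s(x_s)\|^2ds .
\]
\end{lemma}

\begin{proof}
Let $I$ be the integral on the right and $X$ the $U$-trajectory from $(t,\eta)$.
By \eqref{Ulip}, the values of each of $b,a,f$ at $(x_s,y_s)$ and at
$(X_s,U_s(X_s))$ differ by at most
\[
\kappa(1+L_0)|x_s-X_s|+\kappa|y_s-U_s(x_s)| .
\]
It\^o's isometry and Gronwall's inequality give
$\sup_s\|x_s-X_s\|^2\le C(\kappa,T)I$. The claim follows by subtracting the two
outputs in \eqref{J} and using the same bound for $f$ and the Lipschitz property
of $h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
\textbf{Step 1: a fixed point of $\Gamma$.}
Let $U^0=0$ and $U^{k+1}=\Gamma U^k$. These are feedbacks by
Lemma \ref{lem:order}. For $\eta=0$ and $y=0$, the state and the output in
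\eqref{J} are bounded in $L^2$, uniformly in $t$. Lemma \ref{lem:error} and
\eqref{Ulip} therefore give
\[
\|U^{k+1}_t(0)\|^2\le C_1+C_1\int_t^T\|U^k_s(0)\|^2ds
\]
with $C_1$ independent of $k$ and $t$. By induction,
$\|U^k_t(0)\|^2\le C_1e^{C_1(T-t)}$. Let $X^k$ be the $U^k$-trajectory from
$(t,\eta)$. By \eqref{Ulip} and Gronwall's inequality there is a constant $M$,
independent of $k,t,s,\eta$, with
\begin{equation}\label{growth}
\|U^k_t(\eta)\|^2\le M(1+\|\eta\|^2),\qquad 1+\|X^k_s\|^2\le M(1+\|\eta\|^2).
\end{equation}
For any feedback $V$, Lemma \ref{lem:error} with the input $U^k(X^k)$ reads
\begin{equation}\label{step}
\|(\Gamma V)_t(\eta)-U^{k+1}_t(\eta)\|^2
\le C_0\int_t^T\|V_s(X^k_s)-U^k_s(X^k_s)\|^2ds .
\end{equation}
Taking $V=U^{k+1}$ and using \eqref{growth}, we obtain by induction, for all
$(t,\eta)$,
\[
\|U^{k+1}_t(\eta)-U^k_t(\eta)\|^2
\le M\,\frac{\big(C_0M(T-t)\big)^k}{k!}\,(1+\|\eta\|^2).
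\]
The square roots of these bounds are summable. So $U^k_t(\eta)$ has a limit
$U_t(\eta)$, and $\|U_t(\eta)-U^k_t(\eta)\|^2\le\varepsilon_k(1+\|\eta\|^2)$ for
constants $\varepsilon_k\to0$. Both (F1) and (F2) pass to this limit. Taking
$V=U$ in \eqref{step} and letting $k\to\infty$ gives $\Gamma U=U$.

\textbf{Step 2: existence.}
Let $X$ be the $U$-trajectory from $(0,\xi)$. Its restriction to $[t,T]$ is the
$U$-trajectory from $(t,X_t)$. Hence
\[
U_t(X_t)=(\Gamma U)_t(X_t)=\E_t\Big[h(X_T)+\int_t^Tf\big(s,X_s,U_s(X_s)\big)ds\Big].
\]
The right-hand side has a version $Y\in S^2_\G$, and $(X,Y)$ solves \eqref{fb}.

\textbf{Step 3: uniqueness.}
Any solution $(X,Y)$ satisfies $Y_t=J_t(X_t,Y)$, and $X$ is the state of the
input $Y$. Since $\Gamma U=U$, Lemma \ref{lem:error} gives
\[
\|Y_t-U_t(X_t)\|^2\le C_0\int_t^T\|Y_s-U_s(X_s)\|^2ds,\qquad t\in[0,T].
\]
By Gronwall's inequality, $Y=U(X)$. Thus $X$ is the $U$-trajectory from
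$(0,\xi)$, which proves uniqueness. As $U$ does not depend on $\xi$, the last
assertion follows from \eqref{Ulip}.
\end{proof}

\subsection{Back to the conditional mean field FBSDE}\label{sec:proof}

We recall how It\^o processes are projected on $\F^0$. Let $V_0\in L^2(\cF_0)$
and $\beta,\gamma,\theta\in L^2_\F$. Then
\begin{equation}\label{proj}
dV_t=\beta_tdt+\gamma_tdW_t+\theta_tdW^0_t\quad\Longrightarrow\quad
\bar V_t=\E V_0+\int_0^t\bar\beta_sds+\int_0^t\bar\theta_sdW^0_s .
\end{equation}
For step processes this follows from two facts: $\E[\zeta|\cF^0_t]=
\E[\zeta|\cF^0_r]$ for $\zeta\in L^2(\cF_r)$ and $t\ge r$, and the increments of
$W$ after time $r$ are independent of $\cF_r\vee\cF^0_T$. The general case
follows by density in $L^2_\F$. In particular, $\bar V$ has a version in
$S^2_{\F^0}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For an $\R\times\R^n$-valued process $m\in S^2_{\F^0}$, let $\mathcal S(m)$ be
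system \eqref{main} with $(\bar X,\bar Y)$ replaced by $m$. Let
$\mathcal S^0(m)$ be the system in the filtration $\F^0$ obtained from
$\mathcal S(m)$ by deleting the $dW$ terms and replacing $\xi$ by $\E\xi$. By
(A1), (A2) and Proposition \ref{prop}, each of the two has a unique solution.
Apart from the $dW$ terms and the initial value, $\mathcal S(m)$ is affine with
$\F^0$-adapted coefficients. So, by \eqref{proj}, if $(X,Y)$ solves
$\mathcal S(m)$, then $(\bar X,\bar Y)$ is the solution of $\mathcal S^0(m)$.

Now $(X,Y)$ solves \eqref{main} if and only if, for some $m\in S^2_{\F^0}$, it
solves $\mathcal S(m)$ and $(\bar X,\bar Y)=m$. By the previous paragraph, the
last equality holds if and only if $m$ itself solves $\mathcal S^0(m)$. This
means exactly that $m$ solves \eqref{fb} in $\F^0$, with the coefficients
$(\hat b,\hat\sigma,\hat f,\hat h)$ and the initial value $\E\xi$. By (A1), (A3)
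and Proposition \ref{prop}, there is one and only one such $m$. Hence
\eqref{main} has a unique solution. Finally, \eqref{lip} is the estimate of
Proposition \ref{prop} for $m$, since $\kappa$ can be chosen in terms of $n$ and
$K$.
\end{proof}

\begin{remark}
The iteration is global because the constant in \eqref{L1} does not depend on
the slope of $U$. An $L^2$ estimate of $D$ would involve $|q|^2$, and hence that
slope, as soon as the diffusion coefficient depends on $Y$. A dependence of this
kind leads to the smallness condition in \cite[Theorem 3.1]{BZ}. Here $L^2$
estimates enter only after the Lipschitz bound has been secured, and the factor
$1/k!$ makes the size of their constants irrelevant.
\end{remark}

\end{document}
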